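# Stochastic MPC for Linear Gaussian Systems using Matrix Variance Interpolation: Dimension-Free Bounds on the Usable Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** To stay feasible under Gaussian disturbances, stochastic model predictive control (SMPC) leaves part of each measurement out of its initialization. We bound how much must be left out, for linear systems with a fixed tube gain and individual chance constraints. We construct randomized initializations after which the state is exactly Gaussian, given the nominal states and variances so far. If the admissible shifts of the nominal state contain a polyhedron with the origin in its interior, then the mean remaining variance is at most that of an explicit Kalman update, in every direction. The constants depend neither on the dimension nor on the number of constraints. In contrast, on a box of fixed width, every exact scalar interpolation removes a vanishing fraction of the variance as the dimension grows. For any convex neighborhood of the origin, an exact initialization comes within the optimal factor $4/3$ of the normalized mean-square error of every unbiased rule confined to that set scaled by $1/2$. The resulting SMPC is recursively feasible and satisfies conditional chance constraints with the exact Gaussian quantile.

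## I. Introduction

Stochastic MPC accepts a small probability of constraint violation in return for operating closer to the constraints. With unbounded disturbances, the measured state can make the optimal control problem infeasible, so the prediction cannot always start there. Whatever part of the measurement is ignored stays in the error variance and widens the tubes.

Schlüter and Allgöwer [1] proposed to use the measurement partially, by interpolating both the nominal state and the variance. They compared this to a Kalman filter, and left open how the chance constraints can be conditioned when the measurement is not used in full. We make the comparison precise and address the question behind it: how much of the measurement can a recursively feasible scheme use?

*Related work:* Reset schemes start from the measurement when possible and from the last prediction otherwise [4], [5]. Following robust tube MPC [12], the schemes in [2], [3] optimize over the segment between these two points. The closed-loop guarantees in [2], [3], [5] use symmetric tubes that do not shrink when the measurement is used. Shrinking them at resets can destroy the guarantee [3, Sec. IV]. Section III shows that the same difficulty affects the argument in [1].

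Indirect feedback [6] permits exact quantiles, but never updates the tubes. Reconditioning [7], [8] uses the full measurement and replaces the probability level by the one that the previous policy now attains, which can be lower than the prescribed level. The scheme in [9] relaxes the constraints instead. Hard input constraints are treated in [10], and bounded disturbances in [11]. To our knowledge, none of these works bounds the variance that a feasible initialization can remove.

Our tools come from other fields. Splitting a prior into posteriors is the basic step of Bayesian persuasion [18], and doing so continuously is stochastic localization [15], [16]. Walking inside the tight constraints of a polytope, and counting them, is due to Lovett and Meka [13]. Rothvoss [14] uses Gaussian projections for general convex sets. The representation of a Lipschitz image of a Gaussian by a martingale goes back to Maurey and Pisier, see [17, Lem. 2.4].

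*Contribution:* We replace the scalar interpolation variable by a random variance matrix, and require the reported Gaussian to be the true conditional law. The closed-loop guarantees then follow easily (Theorems 1 and 2). The main results show how little this requirement costs.

- For polyhedral sets of shifts with positive margins, feasibility costs no more, in mean variance, than a sensor noise to which each constraint adds one rank-one term (Theorem 3). No scalar rule has such a bound (Proposition 1).
- For general convex neighborhoods of the origin, an exact initialization competes with all unbiased rules on a scaled set. The comparison concerns one step and the normalized mean-square error, and its constant is optimal (Theorem 4).
- In closed loop, the bound gives small mean tubes whenever a fixed feasibility reserve is kept (Corollary 1). Without a reserve, for the LQR gain and a strictly feasible steady state, the LQR average cost is retained and we bound the mean number of unused directions (Theorem 5).

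*Notation:* A prediction made at time $t$ for time $t+k$ is written $z_k(t)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Psi=1-\Phi$. We write $\|x\|_M^2=x^\top Mx$, $\preceq$ for the semidefinite order, and $V^\dagger$ for the pseudoinverse. Gaussian laws may be degenerate. Finally, $\mu_n$ is the expected maximum of $n$ independent standard normal variables, so $\mu_n\sim\sqrt{2\ln n}$.

## II. Problem Setup

We study the system
$$x(t+1)=Ax(t)+Bu(t)+w(t)$$
with measured state $x(t)\in\mathbb R^n$, known $x(0)$, and independent disturbances $w(t)\sim\mathcal N(0,W)$, $W\succ0$. It is subject to finitely many chance constraints
$$\mathbb P\big(c_i^\top x(t+1)\le d_i\big)\ge\varrho_i,\qquad \mathbb P\big(c_j^\top u(t)\le d_j\big)\ge\varrho_j, \tag{1}$$
with levels in $[1/2,1)$. Set $q_i=\Phi^{-1}(\varrho_i)\ge0$, and likewise $q_j$.

Fix a gain $K$ such that $A_K=A+BK$ is Schur. With the input $u=v+K(x-z)$, the nominal state and the error variance are predicted by
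$$z_{k+1}=Az_k+Bv_k,\qquad V_{k+1}=A_KV_kA_K^\top+W. \tag{2}$$
The fixed point of the second recursion is $V_\infty$. If $V_0\preceq V_\infty$, then $V_k\preceq V_\infty$ for all $k$.

## III. Stochastic Model Predictive Control

Let $(\bar z,\bar V)=(z_1(t-1),V_1(t-1))$ be the last prediction, and let $e=x(t)-\bar z$. An initialization selects a shift $\Delta$ and a variance $V$, and sets $(z_0,V_0)=(\bar z+\Delta,V)$. The rule of [1] is
$$\Delta=(1-\xi)e,\qquad V=\xi^2\bar V,\qquad \xi\in[0,1]. \tag{3}$$

The proof of [1, Lem. 1] takes the remaining error $\xi e$ to be a centered Gaussian. This can fail when $\xi$ depends on $e$. For a scalar system with $A_K=a>0$, choose $\xi=1$ if $ae>q\sqrt{a^2\bar V+W}$, and $\xi=0$ otherwise. The next error exceeds its tightening with probability above $1/2$ in the first case, and exactly $1-\varrho$ in the second. The total is larger than $1-\varrho$. We therefore make Gaussianity a design requirement.

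**Definition 1.** Let $e\sim\mathcal N(0,\bar V)$ with $\bar V\succ0$. Consider a pair $(\Delta,V)$ with $0\preceq V\preceq\bar V$, generated from $e$ and independent random numbers. It is an *exact initialization in* $\mathcal D$ if $\Delta\in\mathcal D$ almost surely and the conditional law of $e$ given $(\Delta,V)$ is $\mathcal N(\Delta,V)$.

The law $\pi$ of an exact initialization satisfies
$$\int\mathcal N(\Delta,V)\,\pi(d\Delta,dV)=\mathcal N(0,\bar V). \tag{4}$$
In particular, $\mathbb E\Delta=0$ and $\mathbb E\Delta\Delta^\top+\mathbb EV=\bar V$.

Conversely, any $\pi$ on $\mathcal D\times\{0\preceq V\preceq\bar V\}$ that satisfies (4) defines a joint law of $(\Delta,V,e)$ with the correct marginal for $e$. Sampling $(\Delta,V)$ from its conditional law given the measured $e$ realizes it as an exact initialization.

### A. Constraint Tightening and Terminal Constraints

We use the exact Gaussian tightening
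$$c_i^\top z_k\le d_i-q_i\|c_i\|_{V_k},\qquad k=1,\dots,N, \tag{5a}$$
$$c_j^\top v_k\le d_j-q_j\|K^\top c_j\|_{V_k},\qquad k=0,\dots,N-1. \tag{5b}$$
Unlike in [1], the state constraint starts at $k=1$, since the current state was constrained one step earlier. The terminal set $\mathcal Z_F$ is a polyhedron with $A_K\mathcal Z_F\subseteq\mathcal Z_F$. Its points satisfy (5) with $v=Kz$ and variance $V_\infty$.

### B. Initialization Walk

Consider a polyhedron of shifts
$$\mathcal D=\{\Delta: a_i^\top\Delta\le b_i,\ i=1,\dots,m\},\qquad b_i\ge0, \tag{6}$$
and a weight $M\succeq0$ for the remaining variance. We call constraint $i$ *tight* if $a_i^\top\Delta=b_i$.

Change coordinates so that $\bar V=I$. This replaces $a_i$ by $\bar V^{1/2}a_i$ and $M$ by $\bar V^{1/2}M\bar V^{1/2}$. Sort an orthonormal eigenbasis of $M$ by decreasing eigenvalue, and let $E_k$ be the span of its first $k$ vectors.

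The *walk* starts at $(\Delta,V)=(0,I)$ and performs the following for $k=1,\dots,n$.

1. Let $L_k=\{h\in E_k\cap\operatorname{range}V: a_i^\top h=0\text{ for all tight }i\}$. If $L_k=\{0\}$, skip this stage. Otherwise pick $h\in L_k$ with $h^\top V^\dagger h=1$ by a fixed rule.
2. Draw a Brownian bridge $Y$ from $Y_0=0$ to $Y_1=h^\top V^\dagger(e-\Delta)$. Let $\tau$ be the first time $s$ at which $\Delta+Y_sh$ makes a further constraint tight, or $\tau=1$ if there is none.
3. Replace $(\Delta,V)$ by $(\Delta+Y_\tau h,\;V-\tau hh^\top)$.

Thus the walk makes at most n scalar interpolations, starting with the directions of largest weight. A tight constraint blocks one direction, and the walk continues in the others.

### C. SMPC Scheme

Given $(z_0,V_0)$, the controller solves
$$\min_{v_0,\dots,v_{N-1}}\ \sum_{k=0}^{N-1}\ell(z_k,v_k)+\ell_F(z_N)\quad\text{s.t. (2), (5), }z_N\in\mathcal Z_F. \tag{7}$$
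We assume that a minimizer exists whenever (7) is feasible and that it is selected measurably.

With $v_k=Kz_k+\nu_k$, the constraints of (7) take the form
$$g_l^\top z_0+f_l^\top\nu\le r_l(V_0)\quad\text{for all }l, \tag{8}$$
where each $r_l$ is nonincreasing in the semidefinite order. Hence the set $\mathcal K(V_0)$ of feasible $z_0$ is a polyhedron, which grows as $V_0$ decreases.

Let $\mathcal G_t$ be generated by the pairs $(z_0(s),V_0(s))$, $s\le t$. The scheme starts from $(z_0(0),V_0(0))=(x(0),0)$. At each time $t\ge1$ it uses $\mathcal G_{t-1}$ to select an exact initialization in $\mathcal K(\bar V)-\bar z$, and runs it on the measured $e$ with fresh random numbers. At every time it then solves (7) and applies
$$u(t)=v_0(t)+K\big(x(t)-z_0(t)\big).$$

The set $\mathcal K(\bar V)$ need not be computed. For any plan $\hat\nu$ that is feasible at $(\bar z,\bar V)$ and any matrix $\Theta$, an admissible polyhedron is
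$$\mathcal D=\{\Delta: g_l^\top(\bar z+\Delta)+f_l^\top(\hat\nu+\Theta\Delta)\le r_l(\bar V)\text{ for all }l\}. \tag{9}$$

## IV. Theoretical Guarantees

From now on, we assume that (7) is feasible at $t=0$.

**Theorem 1.** *An admissible initialization exists at every time, and (7) remains feasible almost surely.*

*Proof.* By induction, $V_0(t)\preceq\bar V(t)\preceq V_\infty$. The properties of $\mathcal Z_F$ therefore make the shifted plan, extended by $Kz_N$, feasible at $(\bar z,\bar V)$. So $(\Delta,V)=(0,\bar V)$ is admissible. Every admissible choice gives $z_0\in\mathcal K(\bar V)\subseteq\mathcal K(V_0)$. ∎

### A. Closed-Loop Chance Constraints

**Theorem 2.** *The conditional law of $x(t)$ given $\mathcal G_t$ is $\mathcal N(z_0(t),V_0(t))$. The constraints (1) hold conditioned on $\mathcal G_s$ for every $s\le t$. For $s=t$, a state constraint with $c_i\neq0$ holds with equality whenever (5a) is active at $k=1$.*

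*Proof.* The first claim holds at $t=0$. Suppose that it holds at $t$. The solution of (7) is $\mathcal G_t$-measurable, and
$$x(t+1)=z_1(t)+A_K\big(x(t)-z_0(t)\big)+w(t).$$
Given $\mathcal G_t$, we thus have $x(t+1)\sim\mathcal N(z_1(t),V_1(t))$ and $u(t)\sim\mathcal N(v_0(t),KV_0(t)K^\top)$. Definition 1, applied conditionally on $\mathcal G_t$, completes the induction. These two laws and (5) give the statements for $s=t$. The tower property gives (1) for $s<t$. ∎

The constraints are therefore reconditioned at every step, at the prescribed level. The information $\mathcal G_t$ includes the exact value of $h^\top x(t)$ for all $h\in\ker V_0(t)$.

### B. Use of the Measurement

Theorem 2 also covers the scheme that never uses the measurement, so its value depends on how small $V_0$ can be made. A scalar interpolation achieves little in large systems.

**Proposition 1.** *Let $n\ge2$, $\bar V=I$, and $\mathcal D\subseteq\{\Delta:\max_i\Delta_i\le b\}$. Every exact initialization in $\mathcal D$ with $V=\xi^2I$, $\xi\in[0,1]$, satisfies $\mathbb E[1-\xi]\le b/\mu_n$.*

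*Proof.* Given $(\Delta,\xi)$, the vector $e$ has the law of $\Delta+\xi g$ with $g\sim\mathcal N(0,I)$. Hence $\mu_n=\mathbb E\max_ie_i\le b+\mu_n\mathbb E\xi$. ∎

Rule (3) has the same limitation, since it requires $(1-\xi)\max_ie_i\le b$. To state the bounds for matrix interpolation, define
$$\omega(\beta)=\sup_{s\ge\beta}2s^2\Psi(s),\qquad\omega(\infty)=0.$$
The inequality $s\Psi(s)\le\varphi(s)$ gives $\omega\le2\varphi(1)<1/2$. It also shows that $s^2\Psi(s)$ decreases for $s\ge\sqrt2$, so $\omega(\beta)=2\beta^2\Psi(\beta)$ for $\beta\ge\sqrt2$.

If all $b_i$ in (6) are positive, set
$$H=\sum_i\frac{a_ia_i^\top}{b_i^2},\qquad \Lambda=\sum_i\omega\!\left(\frac{b_i}{\|a_i\|_{\bar V}}\right)\frac{a_ia_i^\top}{b_i^2}\preceq\frac H2 .$$
Here $H$ is the Hessian of the logarithmic barrier of $\mathcal D$ at the origin.

**Lemma 1.** *The walk is an exact initialization in $\mathcal D$. At its end, $\operatorname{rank}V$ is at most the number of tight constraints with $a_i\ne0$. If all $b_i>0$, then*
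$$\mathbb E\operatorname{tr}(MV)\le\operatorname{tr}(M\bar V\Lambda\bar V). \tag{10}$$

*Proof.* The claims are invariant under the change of coordinates, so let $\bar V=I$.

*Exactness.* Suppose that $e\sim\mathcal N(\Delta,V)$ given the outcomes of the earlier stages. Then $Y_1$ is standard normal, and its covariance with $e$ is $VV^\dagger h=h$. Hence
$$\zeta=e-\Delta-Y_1h\sim\mathcal N(0,V-hh^\top)$$
is independent of $Y_1$. It follows that $Y$ is a standard Brownian motion on $[0,1]$, independent of $\zeta$.

By the strong Markov property, $Y_1-Y_\tau\sim\mathcal N(0,1-\tau)$ given $(\tau,Y_\tau)$. So $e=\Delta+Y_1h+\zeta$ has conditional law $\mathcal N(\Delta+Y_\tau h,V-\tau hh^\top)$. Continuity of $Y$ keeps $\Delta$ in $\mathcal D$, and tight constraints stay tight.

*Rank.* We show by induction that $L_k=\{0\}$ when it is evaluated after stage $k$. Put $E_0=\{0\}$. Before stage $k$, the space $L_k$ meets $E_{k-1}$ only in $0$, so $\dim L_k\le1$. A move can only shrink $L_k$, so it suffices to show that it removes $h$.

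If $\tau<1$, a constraint with $a_i^\top h\ne0$ has become tight. If $\tau=1$, the vector $V^\dagger h$ lies in the kernel of $V-hh^\top$ and is not orthogonal to $h$. Then $h$ is not in the range of $V-hh^\top$. This proves the claim.

Let $\Pi_k$ be the orthogonal projector onto $E_k$, and let $(\Delta^{(k)},V^{(k)})$ be the state after stage $k$. All moves so far lie in $E_k$. Thus $\Delta^{(k)}\in E_k$, and $V^{(k)}$ is block diagonal with respect to $E_k\oplus E_k^\perp$. Since $L_k=\{0\}$, the tight constraints define an injective linear map on the range of the first block. Therefore
$$\operatorname{rank}(\Pi_kV^{(k)})\le N_k:=\#\{i\text{ tight after stage }k:\ \Pi_ka_i\ne0\}. \tag{11}$$
The case $k=n$ is the second claim.

*Weighted trace.* Let $\Pi_ka_i\ne0$. Given the first $k$ stages, $a_i^\top\Pi_ke$ is symmetric about $a_i^\top\Delta^{(k)}$. If $i$ is tight, this variable is at least $b_i$ with conditional probability at least $1/2$. Its unconditional law is $\mathcal N(0,\|\Pi_ka_i\|^2)$. Hence
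$$\mathbb P(i\text{ tight after stage }k)\le2\Psi\!\left(\frac{b_i}{\|\Pi_ka_i\|}\right)\le\omega\!\left(\frac{b_i}{\|a_i\|}\right)\frac{\|\Pi_ka_i\|^2}{b_i^2}.$$
Summing over $i$ gives $\mathbb EN_k\le\operatorname{tr}(\Pi_k\Lambda)$. The final variance satisfies $V\preceq V^{(k)}\preceq I$, so (11) yields
$$\mathbb E\operatorname{tr}(\Pi_kV)\le\operatorname{tr}(\Pi_k\Lambda),\qquad k=1,\dots,n.$$
By the ordering of its eigenvalues, $M$ is a nonnegative combination of the $\Pi_k$. This proves (10). ∎

The right-hand side of (10) is linear in $M$. This allows us to pass from one weight to all directions at once.

**Theorem 3.** *Let $\bar V\succ0$, and let $\mathcal D$ be a polyhedron (6) with all $b_i>0$. For each of the following bounds, there is an exact initialization in $\mathcal D$ that satisfies it:*
$$\mathbb EV\preceq\bar V\Lambda\bar V, \tag{12}$$
$$\mathbb EV\preceq\bar V-\bar V(\bar V+\Sigma)^{-1}\bar V,\qquad\Sigma=2\bar VH\bar V. \tag{13}$$

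*Proof.* Let $\mathcal S$ be the set of laws on $\mathcal D\times\{0\preceq V\preceq\bar V\}$ that satisfy (4). It is nonempty and convex. It is tight because $\mathbb E\|\Delta\|^2\le\operatorname{tr}\bar V$. It is weakly closed because (4) prescribes the integrals of the bounded continuous functions $\exp(\mathrm ip^\top\Delta-p^\top Vp/2)$, $p\in\mathbb R^n$. Thus $\mathcal V=\{\mathbb E_\pi V:\pi\in\mathcal S\}$ is compact and convex.

Suppose that $\mathcal V$ misses the closed convex set $\{X:X\preceq\bar V\Lambda\bar V\}$. Strict separation gives a symmetric $M$ with
$$\min_{X\in\mathcal V}\operatorname{tr}(MX)>\sup_{X\preceq\bar V\Lambda\bar V}\operatorname{tr}(MX).$$
The supremum is finite only if $M\succeq0$, and then it equals $\operatorname{tr}(M\bar V\Lambda\bar V)$. This contradicts Lemma 1 and proves (12).

For (13), apply (12) to the smaller variance $U=(\bar V^{-1}+H)^{-1}$. Since $\Lambda\preceq H/2$ for every prior, this gives a mixture representation of $\mathcal N(0,U)$ with $\Delta\in\mathcal D$ and
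$$\mathbb E\Delta\Delta^\top\succeq U-\tfrac12UHU.$$
Adding $\bar V-U$ to the variance of every component turns it into a solution of (4).

In coordinates with $\bar V=I$ and $H$ diagonal, an eigenvalue $\lambda\ge0$ of $H$ corresponds to the eigenvalue
$$\frac{1+\lambda/2}{(1+\lambda)^2}\ge\frac1{1+2\lambda}$$
of $U-UHU/2$. Therefore
$$\mathbb E\Delta\Delta^\top\succeq(\bar V^{-1}+2H)^{-1}=\bar V(\bar V+\Sigma)^{-1}\bar V.$$
Now use $\mathbb EV=\bar V-\mathbb E\Delta\Delta^\top$. ∎

The right-hand side of (13) is the posterior variance of a Kalman filter that measures the state with noise variance $\Sigma$. That filter would shift the mean by an unbounded Gaussian vector, whereas our shift stays in $\mathcal D$.

For a scalar summary, define the *spectral margin* $\beta$ and the factor $\theta$ by
$$\beta=\lambda_{\max}(\bar VH)^{-1/2},\qquad\theta=\min\Big\{\lambda_{\max}(\bar V\Lambda),\ \frac2{2+\beta^2}\Big\}<1. \tag{14}$$
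Theorem 3 gives an exact initialization with $\mathbb EV\preceq\theta\bar V$. Since $b_i/\|a_i\|_{\bar V}\ge\beta$, we have $\Lambda\preceq\omega(\beta)H$, and so
$$\theta\le2\Psi(\beta)\quad\text{for }\beta\ge\sqrt2.$$
For example, take $\bar V=I$ and $\mathcal D=\{\max_i\Delta_i\le3\}$. In the mean, at most $0.27\%$ of the variance remains in any direction, for every $n$. By Proposition 1, the fraction left by any exact scalar rule tends to $100\%$.

**Remark 1.** The dependence on $\beta$ is nearly sharp, already for $n=1$ and $\bar V=1$. If $\mathcal D=(-\infty,\beta]$, then every exact initialization has $\mathbb EV\ge\mathbb E(e-\beta)_+^2\sim2\Psi(\beta)/\beta^2$ as $\beta\to\infty$. If $\mathcal D=[-b,b]$, then at most $b^2=2\beta^2$ can be removed, while (13) removes at least $\beta^2/(2+\beta^2)$.

**Remark 2.** A single walk attains (10) for a given weight. The bound (12) can be approached constructively by Blackwell's method [19]. With $\bar V=I$, simulate $J$ walks on independent artificial samples. Let $S_j$ be the sum of $V-\Lambda$ over the first $j$ of them, and give walk $j+1$ the positive part $(S_j)_+$ as its weight. By (10),
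$$\mathbb E\|(S_{j+1})_+\|_F^2\le\mathbb E\|(S_j)_++S_{j+1}-S_j\|_F^2\le\mathbb E\|(S_j)_+\|_F^2+C^2,$$
where $C=\sqrt n+\|\Lambda\|_F$. Run the real walk with one of the $J$ weights, drawn uniformly. Then $\mathbb EV=\Lambda+\mathbb ES_J/J\preceq\Lambda+CJ^{-1/2}I$.

**Corollary 1.** *Fix a polyhedron $\mathcal D$ as in Theorem 3, and compute $\theta$ in (14) with $V_\infty$ in place of $\bar V$. Suppose that every closed loop with shifts in $\mathcal D$ keeps the reserve*
$$\bar z(t)+\mathcal D\subseteq\mathcal K(\bar V(t)),\qquad t\ge1. \tag{15}$$
*Then the initializations can be chosen such that, for all $t$,*
$$\mathbb EV_0(t)\preceq\sum_{k\ge0}\theta^{k+1}A_K^kW(A_K^k)^\top .$$

*Proof.* The factor in (14) is nondecreasing in $\bar V$. So for every $W\preceq\bar V\preceq V_\infty$, some $\pi\in\mathcal S$ satisfies $\mathbb E_\pi V\preceq\theta\bar V$. As in the proof of Theorem 3, the set of such pairs $(\bar V,\pi)$ is compact. Hence $\pi$ and its conditional law given $e$ can be selected measurably in $\bar V$ [20, Ch. 7]. With this choice,
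$$\mathbb EV_0(t)\preceq\theta\big(A_K\,\mathbb EV_0(t-1)\,A_K^\top+W\big).$$
Iterate from $V_0(0)=0$. ∎

The mean variance is thus no larger than under rule (3) with the constant $\xi^2=\theta$, a choice that would not preserve feasibility.

The reserve can be enforced by a first-step constraint, as in [11]. Let $\mathcal C$ be a polyhedron from each point of which (7), with $V_0=V_\infty$, has a feasible plan with $z_1+\mathcal D\subseteq\mathcal C$. One then adds this inclusion to (7) and starts in $\mathcal C$. This may reduce the feasible region.

### C. Optimality for General Convex Sets

We now compare exact initializations with arbitrary unbiased ones, which need not have any Gaussian property or closed-loop guarantee.

**Theorem 4.** *Let $e\sim\mathcal N(0,\bar V)$ with $\bar V\succ0$, and let $\mathcal D$ be closed and convex with $0$ in its interior. There is an exact initialization in $\mathcal D$ with the following property. For every $\alpha\in(0,1)$ and every random vector $T$, jointly distributed with $e$, such that $T\in\alpha\mathcal D$ and $\mathbb ET=0$,*
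$$\mathbb E\|e-\Delta\|^2_{\bar V^{-1}}=\mathbb E\operatorname{tr}(\bar V^{-1}V)\le\frac{\mathbb E\|e-T\|^2_{\bar V^{-1}}}{1-\alpha^2}. \tag{16}$$
*For each $\alpha$, no smaller constant is valid in all dimensions.*

*Proof.* Let $\bar V=I$, and let $\Pi$ be the Euclidean projection onto $\mathcal D$.

*Centering.* The map $\Pi$ is 1-Lipschitz. It is the gradient of the convex function $\psi(y)=\max_{\Delta\in\mathcal D}(y^\top\Delta-\|\Delta\|^2/2)$. Since $\mathcal D$ contains a ball of some radius $\varepsilon$ about $0$, we have $\psi(y)\ge\varepsilon\|y\|-\varepsilon^2/2$. Thus $y\mapsto\mathbb E\psi(e+y)$ has a minimizer $y^*$, and $\mathbb E\,\Pi(e+y^*)=0$.

*Construction.* Let $Z$ be a standard Brownian motion in $\mathbb R^n$, and set $\Delta=\Pi(Z_1+y^*)$. Itô's formula for the heat extension of $\Pi$ gives $\Delta=\int_0^1J_s\,dZ_s$. Here $J_s$ is the Jacobian of a Gaussian smoothing of $\Pi$, so $\|J_s\|_2\le1$. Hence
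$$V=I-\int_0^1J_sJ_s^\top ds$$
satisfies $0\preceq V\preceq I$. Novikov's criterion gives
$$\mathbb E\exp\big(p^\top\Delta-\tfrac12p^\top(I-V)p\big)=1\quad\text{for all }p\in\mathbb R^n.$$
This is (4), written with moment generating functions. We obtain an exact initialization in $\mathcal D$. With $X=\Pi(e+y^*)$, which has the same law as $\Delta$,
$$\mathbb E\operatorname{tr}V=\mathbb E\|e\|^2-\mathbb E\|X\|^2 .$$

*Comparison.* We may assume that $T$ is square integrable. Since $T/\alpha\in\mathcal D$, the projection inequality gives $(e+y^*-X)^\top(T-\alpha X)\le0$. The term with $y^*$ has mean zero. Writing $\zeta=e-X$, we obtain
$$\mathbb E\,\zeta^\top(e-T)\ge\mathbb E\|\zeta\|^2+(1-\alpha)\,\mathbb E\,\zeta^\top X.$$
Completing a square now gives
$$\begin{aligned}\mathbb E\|e-T\|^2&\ge2(1+\alpha)\,\mathbb E\,\zeta^\top(e-T)-(1+\alpha)^2\,\mathbb E\|\zeta\|^2\\&\ge(1-\alpha^2)\,\mathbb E\big[\|\zeta\|^2+2\zeta^\top X\big]\\&=(1-\alpha^2)\,\mathbb E\operatorname{tr}V.\end{aligned}$$

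*Sharpness.* Let $\mathcal D$ be the ball of radius $\alpha\sqrt n$. Every exact initialization has $\mathbb E\operatorname{tr}V=n-\mathbb E\|\Delta\|^2\ge n(1-\alpha^2)$. The rule $T=\alpha^2\sqrt n\,e/\|e\|$ is unbiased and lies in $\alpha\mathcal D$. It satisfies $\mathbb E\|e-T\|^2/n\to(1-\alpha^2)^2$ as $n\to\infty$. ∎

### D. Cost and Stability

Let $K$ be the LQR gain for $Q,R\succ0$, with Riccati matrix $P$. Take $\ell(z,v)=\|z\|_Q^2+\|v\|_R^2$ and $\ell_F(z)=\|z\|_P^2$. With $S=R+B^\top PB$ and $\|\nu\|_S^2=\sum_k\|\nu_k\|_S^2$, the cost in (7) equals $\|z_0\|_P^2+\|\nu\|_S^2$.

Let $\nu(t)$ be the optimal plan, and let $\bar\nu(t)$ be the shift of $\nu(t-1)$, padded with zero. Fix $\eta>0$. At each time $t\ge1$, the controller uses $\mathcal G_{t-1}$ to choose one of two options:

- (i) any admissible exact initialization with $\mathbb E[\|\nu(t)\|_S^2\mid\mathcal G_{t-1}]\le\|\bar\nu(t)\|_S^2-\eta$;
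- (ii) the walk on (9), with $\hat\nu=\bar\nu(t)$, $\Theta=0$ and any weight.

Option (ii) is always available, and no reserve is needed.

**Theorem 5.** *In this setting, suppose that $r_l(V_\infty)>0$ for all $l$. Then $x(t)$ is bounded in mean square, and for all $T\ge1$,*
$$\sum_{t=0}^{T-1}\mathbb E\big[\|x(t)\|_Q^2+\|u(t)\|_R^2\big]\le\|x(0)\|_P^2+\|\nu(0)\|_S^2+T\operatorname{tr}(PW). \tag{17}$$
*Moreover,*
$$\limsup_{t\to\infty}\mathbb E\operatorname{rank}V_0(t)\le\sum_{l:\,g_l\ne0}2\Psi\!\left(\frac{r_l(V_\infty)}{\|g_l\|_{V_\infty}}\right). \tag{18}$$

*Proof.* We have $\|\bar\nu(t)\|_S^2=\|\nu(t-1)\|_S^2-\|\nu_0(t-1)\|_S^2$. Under (ii), the plan $\bar\nu(t)$ stays feasible. Since $\nu(t)$ is the point of least norm in a convex feasible set,
$$\|\nu(t)\|_S^2+\|\nu(t)-\bar\nu(t)\|_S^2\le\|\bar\nu(t)\|_S^2 .$$
Taking expectations under both options and summing over time yields
$$\mathbb E\sum_{t\ge1}\Big[\|\nu_0(t-1)\|_S^2+\eta\,\mathbf 1_{\mathrm{(i)}}+\|\nu(t)-\bar\nu(t)\|_S^2\,\mathbf 1_{\mathrm{(ii)}}\Big]\le\|\nu(0)\|_S^2. \tag{19}$$

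The applied input is $u(t)=Kx(t)+\nu_0(t)$. By the Riccati equation, the expected stage cost equals
$$\mathbb E\|x(t)\|_P^2-\mathbb E\|x(t+1)\|_P^2+\mathbb E\|\nu_0(t)\|_S^2+\operatorname{tr}(PW).$$
Together with (19), this proves (17).

Since $A_K$ is Schur, (19) also shows that $x(t)$ differs from the LQR response by a term that tends to zero in mean square. Hence $x(t)$ is bounded in mean square and converges in law to $\mathcal N(0,V_\infty)$.

By (19), almost surely option (i) is used only finitely often and $\nu(t)-\bar\nu(t)\to0$. The shift is nilpotent, so $\nu(t)\to0$ and $\bar\nu(t)\to0$ almost surely.

Under (ii), Lemma 1 and $r_l(\bar V)\ge r_l(V_\infty)$ bound $\operatorname{rank}V_0(t)$ by the number of $l$ with $g_l\ne0$ and
$$g_l^\top z_0(t)+f_l^\top\bar\nu(t)\ge r_l(V_\infty).$$
Given $\mathcal G_t$, the state is symmetric about $z_0(t)$. This event therefore has probability at most
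$$2\,\mathbb P\big(g_l^\top x(t)+f_l^\top\bar\nu(t)\ge r_l(V_\infty)\big),$$
which converges to the $l$-th term of (18). Option (i) contributes at most $n$ times its probability, and this tends to zero. ∎

Thus the average cost is that of the LQR. If the sum in (18) is below one, it bounds the asymptotic probability that the measurement is not used in full. In any case, it bounds the asymptotic mean number of directions in which the measurement is not used exactly.

## V. Analytical Example

Consider the coupled system $x(t+1)=Ax(t)+u(t)+w(t)$ with $W=I$ and $x(0)=0$. The matrix $A$ is arbitrary, subject to $\|A\|_2\le a$ and $\|A\|_\infty\le a$ for some $a<1$. We take $K=0$, so the input constraints are hard and all feedback passes through the initialization.

Put $\sigma=(1-a^2)^{-1/2}$, so that $V_\infty\preceq\sigma^2I$. For $\varrho>1/2$, $q=\Phi^{-1}(\varrho)$ and $d=q\sigma$, impose
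$$\mathbb P(x_i\le d)\ge\varrho,\qquad|u_i|\le\bar u:=2d+3\sigma,\qquad i=1,\dots,n.$$
The aim is to operate close to the state constraints. We choose $\ell(z,v)=-\sum_iz_i$, $\ell_F=0$, $N=2$ and $\mathcal Z_F=\{0\}$.

### A. Matrix interpolation

Let $\mathcal D=\{\Delta:\|A\Delta\|_\infty\le3\sigma\}$. For $\bar z\in[0,d]^n$, $\Delta\in\mathcal D$ and $V_0\preceq V_\infty$, consider the plan
$$z_{1,i}=d-q\sqrt{(V_1)_{ii}}\in[0,d],\qquad z_2=0.$$
Its inputs $v_0=z_1-A\bar z-A\Delta$ and $v_1=-Az_1$ satisfy the bounds. It is optimal because every constraint (5a) is active at $k=1$. By induction, the reserve (15) holds. By Theorem 2, each state constraint is violated with probability exactly $1-\varrho$ at every time $t\ge1$.

The normals of $\mathcal D$ are the rows of $\pm A$, and each has $b_i/\|a_i\|_{V_\infty}\ge3$. Hence $\Lambda\preceq2\omega(3)A^\top A/(9\sigma^2)$ and $\theta\le4\Psi(3)<0.0054$. Corollary 1 gives $\mathbb EV_1(t)\preceq(1-\theta)^{-1}I$. By Jensen's inequality,
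$$q\le d-\mathbb Ex_i(t)\le1.003\,q\qquad\text{for all }i,\ t\ge1\text{ and }n. \tag{20}$$
The lower bound holds for every exact initialization, because $V_1\succeq I$. For the average over $i$, the plain walk with $M=I$ already gives (20), by (10).

### B. Scalar interpolation

Now let $A$ be $a$ times a permutation matrix. Consider any exact initialization of the form $V=\xi^2\bar V$ that keeps (7) feasible. Then $V_1(t-1)=s_t^2I$ for a random scalar $s_t$, and (5a) gives
$$\mathbb E\max_ix_i(t)\le d+\mu_n\,\mathbb Es_t .$$
The disturbances contribute a vector with law $\mathcal N(0,\sigma_t^2I)$ to $x(t)$, where $\sigma_t^2=(1-a^{2t})\sigma^2$. The inputs contribute at most $\bar u/(1-a)$ in absolute value per coordinate. So the left-hand side is at least $\sigma_t\mu_n-\bar u/(1-a)$, and
$$d-\mathbb Ex_i(t)\ge q\,\mathbb Es_t\ge q\Big(\sigma_t-\frac{d+\bar u/(1-a)}{\mu_n}\Big).$$
As $n\to\infty$, this bound tends slowly to $q\sigma_t$, the distance kept by a scheme that never uses the measurement. For $a=0.99$ and large $t$, that distance exceeds $7q$, compared with $1.003\,q$ in (20).

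## VI. Conclusion

For linear systems with Gaussian disturbances, the variance can be interpolated so that the predicted distribution is the true conditional one. Variable-size tubes then satisfy the chance constraints in closed loop with the exact quantile. For polyhedral sets of shifts with positive margins, the mean variance that must be retained is bounded by a Kalman update with dimension-free constants. This is impossible with a scalar interpolation variable.

The controller is randomized, and its guarantees are conditioned on its initializations rather than on all measurements. Theorem 4 is a one-step result, and we give no efficient implementation of its construction. Such an implementation, a closed-loop bound in all directions without a reserve, and non-Gaussian disturbances remain to be studied.
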